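# A short proof of the consistency of LAR-RIC$_c$

Claude

*Autonomous unpublished manuscript*

## Summary

The LAR-RIC$_c$ procedure of Zhang and Shen (2010) chooses a regression model by minimizing a criterion along the LASSO path. Their main theorem, that the procedure is consistent, was derived from seven lemmas and a chi-square union bound over all over-fitting models. We prove it directly by differentiating the residual sum of squares and the $L_1$ norm along the path. The proof needs no tail inequality, no union bound and no analysis of the angles between successive steps, and it dispenses with one of the six assumptions. Another assumption, stated for all finite-dimensional wrong models, must be understood to include models that the path does not visit. An example shows that the theorem is false otherwise.

**Keywords:** Model selection; consistency; LASSO path; least angle regression; irrepresentable condition

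## 1 Introduction

When a regression has hundreds of candidate predictors, comparing all subsets is out of the question. A common remedy is to compare only the models on the LASSO path (Tibshirani, 1996), which is computed by the least angle regression (LAR) algorithm (Efron et al., 2004). One then needs a rule that finds the smallest true model $M_0$ among them. Starting from the risk inflation criterion (RIC; Foster and George, 1994), Zhang and Shen (2010) proposed the rule LAR-RIC$_c$, which minimizes

$$C(k)=\|Y-X\hat\beta^k\|^2+\frac{4n\sigma^2(\log p_n+\log\log p_n)}{\lambda^k}\,\|\hat\beta^k\|_1 \tag{1}$$

over the steps $k$ of the algorithm. Here $n$ is the sample size, $p_n$ is the number of predictors, and $\hat\beta^k$ and $\lambda^k$ are the LASSO estimate and its penalization coefficient at the end of step $k$. Their main theorem (Theorem 2 of that paper) states that this rule is consistent. The purpose of this article is to give a simpler proof.

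Consistency has been established for several other criteria with a growing number of predictors; see Wang et al. (2009), Kim et al. (2012) and Fan and Tang (2013). Those criteria charge a model for its size, so the results do not cover (1). Gregory and Nordman (2026) study a different stopping rule for LAR, mainly for $p_n<n$. For (1) itself we know of no proof other than the original, which confronts two difficulties.

1. *There are exponentially many over-fitting models that the path might visit.*
2. *The LASSO fit at $M_0$ has a bias that depends on a random penalization coefficient.*

Zhang and Shen treat the first by bounding differences of residual sums of squares by projections of the noise and summing chi-square tails over the supersets of $M_0$, the method of their Theorem 1. They treat the second through the angle between successive equiangular vectors, from which they derive the order of the penalization coefficient and the convergence of the LASSO estimate.

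Neither calculation is necessary. Under their assumptions, once the path leaves $M_0$ the penalty rises by more than $\|Y\|^2$, which no improvement in fit can repay. Earlier steps are excluded by one integral inequality that holds however large the bias is.

The tools are standard. The formulas for the path come from Osborne et al. (2000) and Efron et al. (2004), and we use them in the form given by Zou et al. (2007, equations (2.3) and (2.19)). Combining the irrepresentable condition with the optimality conditions is the idea of Zhao and Yu (2006); see also Wainwright (2009).

Section 2 describes the path and states the theorem. Section 3 gives the example that delimits the assumption on wrong models. Section 4 is a summary, and Section 5 contains the proofs.

## 2 Consistent model selection by LAR-RIC$_c$

The setting is that of Zhang and Shen (2010). We observe $Y=\mu+\epsilon$, where $\epsilon\sim N(0,\sigma^2I_n)$ and $\sigma>0$. The design $X$ is nonrandom and has $p_n\to\infty$ centered columns $x_j$. These satisfy $\|x_j\|^2=n$, and $x_i'x_j/n$ converges for each pair $i,j$. For a model $M\subseteq\{1,\dots,p_n\}$, write $X_M$ for its columns and $Q(M)$ for the projection onto their orthogonal complement. The model is *true* if $Q(M)\mu=0$ and *wrong* otherwise.

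The smallest true model $M_0$ is unique and fixed, with $q\ge1$ elements. We put $X_0=X_{M_0}$ and $Q_0=Q(M_0)$. Then $\mu=X_0\beta^0$ for a fixed vector $\beta^0$ with no zero entry. The matrix $X_0'X_0/n$ has a positive definite limit $C_{qq}$.

DEFINITION 1 *LAR-RIC$_c$ is consistent if, with probability tending to one, every step minimizing (1) has model $M_0$.*

### 2.1 Motivation

Put $t=\lambda/2$. Let $b(t)$ be the minimizer of $\|Y-Xb\|^2+2t\|b\|_1$ traced by LAR in its LASSO form, and let $r(t)=Y-Xb(t)$. We use the following standard description of the algorithm's output (Efron et al., 2004; Zou et al., 2007).

The path $b(t)$ is continuous, has knots $t_0>t_1>\dots>t_K=0$, and vanishes for $t\ge t_0$. Step $k$ covers the interval $[t_k,t_{k-1}]$. In its interior, $b(t)$ has a constant nonempty support $\mathcal A_k$, called the model of step $k$, and a constant sign vector $s_k$ on that support. The support changes at each positive knot, with $\mathcal A_0=\emptyset$. The optimality conditions are

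$$|x_j'r(t)|\le t\ \text{ for all } j,\qquad x_j'r(t)=t\,\mathrm{sign}\,b_j(t)\ \text{ if } b_j(t)\neq0. \tag{2}$$

As in Zhang and Shen (2010), each $G_k=X_{\mathcal A_k}'X_{\mathcal A_k}$ is invertible, which is needed to define the steps of LAR.

Set $v_k=X_{\mathcal A_k}G_k^{-1}s_k$. Solving the equalities in (2) and using continuity at the knots gives

$$b_{\mathcal A_k}(t)=G_k^{-1}X_{\mathcal A_k}'Y-tG_k^{-1}s_k,\qquad r(t)=Q(\mathcal A_k)Y+tv_k,\qquad t_k\le t\le t_{k-1}. \tag{3}$$

Let $R(t)=\|r(t)\|^2$ and $B(t)=\|b(t)\|_1$. On step $k$ the two terms of $r(t)$ are orthogonal and $B(t)=s_k'b_{\mathcal A_k}(t)$. Hence, between knots,

$$\frac{dR}{dt}=2t\,h(t),\qquad \frac{dB}{dt}=-h(t),\qquad\text{where } h(t)=\|v_k\|^2\ge\frac1n. \tag{4}$$

The last inequality follows from Cauchy–Schwarz, because $|x_j'v_k|=1$ for $j\in\mathcal A_k$. In this notation, (1) is

$$C(k)=R(t_k)+w\,\frac{B(t_k)}{t_k},\qquad w=2n\sigma^2(\log p_n+\log\log p_n), \tag{5}$$

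with $B(0)/0=+\infty$. Thus a single function $h$ governs both the fit and the penalty, and all we need to know about it is the lower bound in (4).

### 2.2 The consistency theorem

The six assumptions of Zhang and Shen (2010), with their numbering, are as follows.

1. $\log p_n=o(\sqrt n)$.
2. For every fixed finite-dimensional wrong model $M$, the loss $\|\mu-X_M\hat\beta_M\|^2/n$ of a LASSO estimate $\hat\beta_M$ on $M$ is bounded away from zero in probability.
3. With probability tending to one, there is a step $k_0$ with $\mathcal A_{k_0}=M_0\subset\mathcal A_{k_0+1}$.
4. The unit vectors $u_k=v_k/\|v_k\|$ satisfy $\limsup u_{k_0}'u_{k_0+1}\le\delta<1$ in probability.
5. The difference $D_n=B(t_{k_0+1})/t_{k_0+1}-B(t_{k_0})/t_{k_0}$ is bounded below by a positive number in probability.
6. The irrepresentable condition holds: $|x_j'X_0(X_0'X_0)^{-1}\mathrm{sign}(\beta^0)|<1$ for all $j\notin M_0$.

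Assumption 6 is the weak form of the condition of Zhao and Yu (2006), so their strong form is covered as well.

Assumption 2 needs a comment. The original is stated for all finite-dimensional wrong models, but in notation that specifies a penalization coefficient only for models on the path. We apply it to every fixed wrong model, at any $\lambda\ge0$. No fit on $M$ has squared error below $\|Q(M)\mu\|^2$, and least squares attains this up to $O_p(1)$. Assumption 2 is therefore the usual identifiability condition (cf. Shao, 1997),

$$\liminf_{n\to\infty}\|Q(M)\mu\|^2/n>0\quad\text{for each fixed wrong model } M, \tag{6}$$

with no uniformity in $M$. Section 3 shows that the theorem fails if the assumption is imposed only on the path.

THEOREM 1 *Under Assumptions 1–6, LAR-RIC$_c$ is consistent. This remains true if Assumption 4 is dropped and Assumptions 1 and 2 are replaced by their consequence*

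$$\rho_n/\log p_n\to\infty,\qquad\text{where }\rho_n=\max_{j\notin M_0}\|Q_0x_j\|. \tag{7}$$

The first assertion is Theorem 2 of Zhang and Shen (2010). Condition (7) asks only that one irrelevant predictor keep some distance from the span of the relevant ones.

## 3 An example

Suppose Assumption 2 is required only of the wrong models that LAR visits. Then every irrelevant predictor may lie very close to the span of $X_0$. This makes $\lambda^{k_0}$ small, and the penalty in (1) overwhelms the true model.

PROPOSITION 1 *Let $p_n=n-2$, and let $\theta_n\to\infty$ with $\theta_n=o(\log p_n)$. There is a full-rank design in the setting of Section 2, with $\rho_n/\theta_n\to1$, such that Assumptions 1 and 3–6 hold, Assumption 2 holds for the wrong models on the path, and LAR-RIC$_c$ selects a wrong model with probability tending to one.*

So the narrower reading of Assumption 2 does not give a true theorem, and the order $\log p_n$ in (7) cannot be lowered. The proposition plays no part in the proof of Theorem 1.

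We use (7) only to show that $\lambda^{k_0}/\log p_n\to\infty$ in probability. The original argument needs the same fact, in order to make the penalty at step $k_0$ equal to $o_p(n)$. It obtains the order of $\lambda^{k_0}$ from its equation (20), which uses the Gram matrix of $\mathcal A_{k_0}$ where (3) calls for that of $\mathcal A_{k_0+1}$. In the example the latter matrix is nearly singular.

## 4 Summary

The consistency of LAR-RIC$_c$ follows from the optimality conditions and the two derivatives in (4). The distribution of the noise enters only through three elementary facts:

- $\|Y\|^2=O_p(n)$;
- least squares on $M_0$ is consistent;
- a single normal variable is unlikely to be close to zero.

The proof also shows that Assumption 5 alone excludes the steps after $k_0$. That assumption is restrictive, since it forces $\lambda^{k_0+1}=O_p(1)$ whenever the estimates stay bounded. We have made no attempt to remove it.

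## 5 Technical proofs

### 5.1 Appendix A: Proof of Theorem 1

We prove consistency from (7) and Assumptions 3, 5 and 6, and then verify (7). Write $\tau=t_{k_0}$ and $T=t_{k_0-1}$, so that step $k_0$ covers $[\tau,T]$ with $0<\tau<T$.

**1. Later steps.** By (4), $B(t)/t$ is nonincreasing in $t$, and $R(\tau)\le R(t_0)=\|Y\|^2$. Hence, for every $k>k_0$,

$$C(k)-C(k_0)\ge wD_n-\|Y\|^2. \tag{8}$$

Since $w/n\to\infty$ and $E\|Y\|^2=O(n)$, Assumption 5 makes the right side positive with probability tending to one.

**2. The two ends of step $k_0$.** Let $d=\frac12\min_i|\beta_i^0|$. Because $n(X_0'X_0)^{-1}$ converges, there is a constant $c>0$ such that $cn\|(X_0'X_0)^{-1}s\|_\infty\le d$ for all $s\in\{\pm1\}^q$ and all large $n$. The least squares estimate $\tilde\beta=(X_0'X_0)^{-1}X_0'Y$ has mean $\beta^0$ and covariance $O(1/n)$, so we may work on the event $\|\tilde\beta-\beta^0\|_\infty<d$. There (3) gives

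$$B(\tau)\le\|\tilde\beta\|_1\le2\|\beta^0\|_1,\qquad \mathrm{sign}\,b_{M_0}(t)=\mathrm{sign}\,\beta^0\ \text{ for all } t\in[\tau,T]\text{ with }t\le cn. \tag{9}$$

We claim that

$$T>cn,\qquad \tau\ge\min\{cn,\ \tfrac12|x_j'Q_0\epsilon|\}\ \text{ for all } j\notin M_0. \tag{10}$$

This is clear if $\tau>cn$. Otherwise (9) gives $s_{k_0}=\mathrm{sign}\,\beta^0$, so Assumption 6 says that $|x_j'v_{k_0}|<1$ for $j\notin M_0$. For these $j$, (2) and (3) yield

$$|x_j'Q_0\epsilon|=|x_j'r(\tau)-\tau x_j'v_{k_0}|\le2\tau,\qquad |x_j'r(T)|\le\tau+(T-\tau)|x_j'v_{k_0}|<T.$$

The first inequality is the bound on $\tau$. Every $j\in\mathcal A_{k_0-1}$ has $|x_j'r(T)|=T$, so the second shows that $\mathcal A_{k_0-1}\subseteq M_0$. The support changes at $T$, so this inclusion is strict, and $b_i(T)=0$ for some $i\in M_0$. By (9), $T>cn$. This proves (10).

Now take a nonrandom $j$ attaining the maximum in (7). Then $x_j'Q_0\epsilon\sim N(0,\sigma^2\rho_n^2)$. Since $\log p_n=o(\rho_n)$ and $\rho_n\le\sqrt n$, (10) gives $\tau/\log p_n\to\infty$ in probability. Therefore

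$$\kappa_n:=\frac{w}{cn\tau}\to0\quad\text{in probability}. \tag{11}$$

**3. Earlier steps.** Let $k<k_0$ and $t=t_k$. Then $t\ge T>cn$, so $w/t\le\kappa_n\tau$. When $\kappa_n\le1$, we have $2u-w/t\ge u$ for all $u\ge\tau$. By (4), (5) and (9),

$$\begin{aligned}
C(k)-C(k_0)&=\int_\tau^t\Big(2u-\frac wt\Big)h(u)\,du-\frac{w}{t\tau}\,B(\tau)\,(t-\tau)\\
&\ge\frac{t^2-\tau^2}{2n}-\kappa_nB(\tau)\,(t-\tau)\\
&\ge(t-\tau)\Big(\frac c2-2\kappa_n\|\beta^0\|_1\Big).
\end{aligned}$$

The last factor does not depend on $k$, and by (11) it is positive with probability tending to one. Together with (8), this shows that $k_0$ is the unique minimizer of $C$ with probability tending to one.

**4. Assumptions 1 and 2 imply (7).** Fix $j\notin M_0$ and write $x_j=X_0a+z$ with $z=Q_0x_j$. The normalized inner products converge, so $a$ has a limit $\bar a$, and $\|z\|^2/n\to1-\bar a'C_{qq}\bar a$.

Suppose this limit is zero. Then $\bar a_i\ne0$ for some $i\in M_0$. The model $M=(M_0\setminus\{i\})\cup\{j\}$ has $q$ elements and differs from $M_0$, so it is wrong. Solving $x_j=X_0a+z$ for $x_i$ gives

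$$\|Q(M)\mu\|=|\beta_i^0|\,\|Q(M)x_i\|\le|\beta_i^0/a_i|\,\|z\|=o(\sqrt n),$$

contrary to (6). Hence $\liminf\rho_n/\sqrt n>0$, and Assumption 1 gives (7). ∎

### 5.2 Appendix B: Proof of Proposition 1

Let $\sigma=1$, $p=n-2$, $\theta=\theta_n$ and $\eta=n^{-3}$. Choose centered orthonormal vectors $e_0,\dots,e_p$ in $\mathbb R^n$. The variables $\xi_j=e_j'\epsilon$ are independent standard normals. Define

$$x_1=\tfrac{\sqrt n}{5}(4e_1+3e_2),\qquad x_2=\tfrac{\sqrt n}{5}(4e_1-3e_2),\qquad \mu=2x_1+x_2,$$

$$x_j=(n-\theta^2-\eta^2)^{1/2}e_2+z_j,\qquad z_j=\theta e_0+\eta e_j,\qquad 3\le j\le p.$$

This design has full column rank and meets the conditions at the start of Section 2, with $M_0=\{1,2\}$ and $\rho_n^2=\theta^2+\eta^2$. Assumption 1 is clear. The vector $v=X_0(X_0'X_0)^{-1}(1,1)'=5e_1/(4\sqrt n)$ is orthogonal to $x_j$ for $j\ge3$, so Assumption 6 holds, even in its strong form. All statements below hold with probability tending to one.

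*The first two steps.* Up to $o_p(1)$, uniformly in $j$ and in $\alpha\in[0,2]$, the quantity $x_j'(Y-\alpha x_1)/n$ equals

$$\tfrac{57}{25}-\alpha\quad(j=1),\qquad \tfrac{39-7\alpha}{25}\quad(j=2),\qquad \tfrac35(1-\alpha)\quad(j\ge3).$$

Thus $x_1$ enters first, and $x_2$ enters at $\alpha=1+o_p(1)$, where $t_1/n=32/25+o_p(1)$. During step 2 both coefficients increase, and $x_j'r(t)=z_j'\epsilon$ for $j\ge3$ by (3). The step ends at

$$t_2=\max_{j\ge3}|z_j'\epsilon|=\theta|\xi_0|+o_p(1),$$

when an almost surely unique predictor $m\ge3$ enters. Hence Assumption 3 holds with $k_0=2$, and (3) gives $B(t_2)=3+o_p(1)$. Moreover $v_3=v\pm z_m/\|z_m\|^2$, so $u_2'u_3=\|v\|/\|v_3\|\le\|v\|\,\|z_m\|\to0$. This is Assumption 4.

*The rest of the path.* Let $t\le t_2$ and $S=\sum_{j\ge3}b_j(t)$. As long as $b_1,b_2>0$, (2) gives $e_1'r=5t/(4\sqrt n)$ and $e_2'r=0$. Therefore

$$x_j'r=\theta(\xi_0-\theta S)+\eta\,e_j'r,\qquad e_j'r=\xi_j-\eta b_j,\qquad j\ge3. \tag{12}$$

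Since $|x_j'r|\le t_2$ and $\|r\|\le\|Y\|$, we obtain $\theta^2|S|\le\theta|\xi_0|+t_2+\eta\|Y\|$. Thus $S=o_p(1)$ uniformly in $t$. The equations for $e_1'r$ and $e_2'r$ now give $b_1+b_2=3+o_p(1)$ and $b_1-b_2=1+o_p(1)$, again uniformly. By continuity, neither coefficient ever reaches zero.

The only wrong models on the path are therefore $\emptyset$ and $\{1\}$. Any fit on either has loss at least $1-(7/25)^2$, so Assumption 2 holds on the path.

*Assumption 5.* No predictor leaves at the end of step 3, because $b_1,b_2$ stay positive and $|b_m|$ grows linearly from zero. Also $t_3>0$ almost surely, since $X$ has full rank and $p>3$. So another predictor $j\ge3$ enters at $t_3$, where $|x_j'r|=|x_m'r|=t_3$. By (12),

$$x_m'r-x_j'r=\eta(\xi_m-\xi_j-\eta S).$$

We have $|S|<1$, and all gaps $|\xi_i-\xi_l|$ with $i\ne l$ exceed $\eta$ outside an event of probability $O(p^2\eta)=o(1)$. The displayed difference is thus nonzero, so its absolute value is $2t_3$. It follows that $t_3=o_p(1)$, and $D_n\ge B(t_2)(1/t_3-1/t_2)\to\infty$ in probability.

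*The selected model.* For every $k\ge2$ we have $C(k)/n\ge wB(t_2)/(nt_2)$. This tends to infinity in probability, because $\theta=o(\log p)$. On the other hand, $C(1)\le\|Y\|^2+O_p(w/n)=O_p(n)$. The minimum of $C$ is therefore attained before step 2, at a wrong model. ∎
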